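# Feasible optimal weighting for linear inverse problems with known or estimated operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model $\hat r=K\varphi+U$, where $U$ has variance $\Sigma/n$, Florens and Sokullu (2024) show that an infeasible, optimally weighted Tikhonov estimator has mean integrated square error (MISE) $O(n^{-\beta})$ under an extended source condition. They state that a feasible two-step estimator has the same rate. That statement fails in general, and we determine what feasible estimators can achieve. For given $K$ and $\Sigma$, finite-variance noise and a sample split into $k$ parts, we find the minimax MISE for every spectrum and every $k$. The upper bound holds for all $\Sigma$, and it is sharp up to universal constants when $\Sigma$ is diagonal in the singular basis. We then let $K=\Sigma$ be unknown, in the Gaussian white noise version of nonparametric IV regression. For separated eigenvalues of order $j^{-a}$, $a>1$, and under a sieve approximation condition, the minimax MISE is $n^{-\nu}$ up to logarithmic factors, where

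$$\nu=\min\Big\{\beta,\ \frac{2a\beta}{2(a+1)-(a+2)\beta},\ \frac a{a+1}\Big\}.$$

In this model the oracle exponent survives estimation of the operator exactly when $2/(a+2)\le\beta\le a/(a+1)$.

**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 45Q05, 62P20.

**Keywords and phrases:** Inverse problems, optimal weighting, nonparametric IV regression, estimated operator, minimax rate.

## 1. Introduction

We study the recovery of $\varphi$ from

$$\hat r=K\varphi+U, \tag{1}$$

where $K$ is a compact operator between Hilbert spaces $\mathcal E$ and $\mathcal F$, and $U$ is centered with trace-class variance $\Sigma/n$. In deconvolution $K$ is given. In nonparametric instrumental variable regression (NPIV), both $K$ and $\Sigma$ must be estimated.

Generalized least squares weights (1) by $\Sigma^{-1/2}$. Florens and Sokullu (2024), henceforth FS, show that once the problem is regularized, the best weights also depend on the Fourier coefficients of $\varphi$. The resulting oracle has MISE $O(n^{-\beta})$ under an extended source condition. Their main result, Theorem 3 of FS, states that this rate is preserved when the weights are computed from a pilot Tikhonov estimator. They leave estimated operators as an open problem.

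Section 2 gives a counterexample to that theorem. We replace it by three results.

First, for given operators we find the minimax MISE under the extended source condition (Theorem 1). Only two moments of the noise are used, and the sample may be split into any number of parts. The upper bound holds for every $\Sigma$, and the lower bound holds when $\Sigma$ dominates a multiple of its diagonal. In that case we obtain a necessary and sufficient condition for the rate $n^{-\beta}$ to be attainable uniformly.

Second, we recover the conclusion of FS in the strongest form that can hold. Under their source conditions, and with at least $\log n$ parts, an estimator without tuning parameters has MISE $o(n^{-\beta})$ outside a sparse set of sample sizes. For polynomial spectra no estimator can guarantee a smaller exceptional set (Theorem 2).

Third, we treat estimated operators in the white noise version of NPIV, with polynomially decaying, separated eigenvalues and a sieve approximation condition. We find the minimax rate up to logarithmic factors (Theorem 3). The extended source condition expresses sparsity in the eigenbasis of $K$, and this basis is now unknown. For small $\beta$ the relevant eigenfunctions cannot be estimated consistently. Part of the gain from sparsity nevertheless remains, and it produces the middle exponent in $\nu$.

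The paper is related to the literature on oracle inequalities and sparsity. Donoho and Johnstone (1994) mimic the diagonal oracle up to a logarithm. Cavalier, Golubev, Picard, and Tsybakov (2002) and Rochet (2013) give oracle inequalities for inverse problems under Gaussian or sub-Gaussian noise. Cavalier and Reiß (2013) treat exactly sparse vectors with unequal Gaussian variances. The closest result to Theorem 1 is that of Johnstone and Paul (2014). Their critical Besov case gives the rate $(\log n/n)^\beta$ for Gaussian noise and polynomial ill-posedness, and Theorem 1 removes both restrictions. Polynomial tails are known to change sparse rates (Comminges, Collier, Ndaoud, and Tsybakov, 2021; Neumann and Leucht, 2025). Exponents that depend on the number of observations appear for unconstrained means under $\ell_p$ loss in Aden-Ali et al. (2026).

For estimated operators, Cavalier and Hengartner (2005) and Rochet (2013) assume that the singular functions are known. Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) use the observation model of Section 4, but measure regularity in a known basis. The NPIV rates of Hall and Horowitz (2005) and Chen and Reiss (2011) concern classes defined by ordered decay of the coefficients. We know of no earlier minimax rate for sparsity in the unknown singular basis.

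Section 2 describes the set-up. Section 3 presents the feasible estimator and the results for given operators. Section 4 treats estimated operators, and Section 5 concludes. The proofs are in Appendix A.

## 2. The set-up

**Assumption 1.** *$K$ is injective, with singular system $K\phi_j=\lambda_j\psi_j$, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sigma_j^2=\langle\Sigma\psi_j,\psi_j\rangle>0$ for all $j$.*

Write $\theta_j=\langle\varphi,\phi_j\rangle$ and $s_j=\sigma_j/\lambda_j$. The oracle of FS is

$$\hat\varphi_{if}=\sum_j\frac{\theta_j^2\lambda_j\langle\hat r,\psi_j\rangle}{\sigma_j^2/n+\theta_j^2\lambda_j^2}\,\phi_j . \tag{2}$$

Its MISE is at most $\sum_j\min(\theta_j^2,s_j^2/n)$, and hence at most $Mn^{-\beta}$ under the following condition.

**Assumption 2** (Extended source condition). *For some $\beta\in(0,1)$ and $M>0$, $\varphi$ belongs to*

$$\Phi_\beta(M)=\Big\{\varphi\in\mathcal E:\ \sum_j|\theta_j|^{2(1-\beta)}s_j^{2\beta}\le M\Big\}.$$

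**Assumption 3** (Source condition). *$\sum_j\theta_j^2\lambda_j^{-2\gamma_0}<\infty$ for some $\gamma_0>0$.*

FS print Assumption 2 with the quantifier "for all $\beta\in[0,1)$". We require it for one $\beta$ only. Assumption 3, in which we restore a square missing in FS, is used only in Theorem 2.

FS split the sample in two. More generally, we observe $k$ independent and identically distributed elements

$$\hat r_i=K\varphi+U_i,\qquad \mathbb EU_i=0,\qquad \mathbb V(U_i)=\frac kn\Sigma,\qquad i=1,\dots,k, \tag{3}$$

where $1\le k\le n$, and $\hat r$ is their average. The case $k=2$ corresponds to two half samples and $k=n$ to the individual observations. Nothing else is assumed about the law of $U_i$.

The feasible estimator of FS replaces $\theta_j$ in (2) by a Tikhonov estimate $\tilde\theta_j$ with parameter $\alpha$, computed from the other half sample. Take $\lambda_j=\sigma_j=\theta_j=2^{-j}$ and $\alpha=1$. All hypotheses of their Theorem 3 hold, for every $\beta<1$, and the oracle MISE is $O(\log n/n)$. At an index with $2^{-j}\asymp n^{-1/5}$,

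$$\tilde\theta_j=\frac{\lambda_j^2}{1+\lambda_j^2}\big(\theta_j+O_p(n^{-1/2})\big)=O_p(n^{-3/5}).$$

The filter $n\tilde\theta_j^2/(1+n\tilde\theta_j^2)$ therefore tends to zero. This coordinate alone has squared bias of order $n^{-2/5}$, which contradicts the theorem for $\beta>2/5$. The proof in FS expands $\tilde\theta_j^{-2}$ around $\theta_j^{-2}$, and this expansion is not uniform in $j$.

## 3. MISE optimization

### 3.1. The feasible estimator

We keep formula (2) and change the pilot. Let $X_{ij}=\sqrt n\langle\hat r_i,\psi_j\rangle/\sigma_j$, and let $[x]_\Lambda$ be the point of $[-\Lambda,\Lambda]$ nearest to $x$. For a threshold $1\le t_j<\infty$ define

$$\mathcal A_j=\Big\{\Big|\frac1k\sum_{i=1}^k[X_{ij}]_{7t_j+k/t_j}\Big|>7t_j\Big\}.$$

Let $\mathcal A_j$ be the sure event if $t_j<1$ and the empty event if $t_j=\infty$. The feasible estimator $\hat\varphi_f$ is (2) with $\theta_j$ replaced by

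$$\tilde\theta_j=\lambda_j^{-1}\langle\hat r,\psi_j\rangle\mathbf 1_{\mathcal A_j}. \tag{4}$$

Obtaining exponential bounds from two moments by truncation is a familiar idea, see Catoni (2012). Here the truncation level exceeds the rejection level by only $k/t_j$. This gives the exact dependence on $k$.

### 3.2. The minimax MISE

Let $\mathcal R_{n,k}$ be the infimum over all estimators of the largest MISE over $\varphi\in\Phi_\beta(M)$ and over all noise laws satisfying (3). Define

$$V(x)=\sum_{j:\,s_j^2\le x}s_j^2,\qquad \Gamma_{n,k}=\inf_{\delta>0}\Big\{M\delta^\beta+\frac1n\Big(1+\frac{n\delta}k\Big)^{1-k}V(M\delta^{\beta-1})\Big\}. \tag{5}$$

Both quantities may be infinite. Let $\Sigma_0=\sum_j\sigma_j^2\,\psi_j\otimes\psi_j$ be the diagonal part of $\Sigma$.

**Theorem 1.** *Let Assumption 1 hold, and let $\beta\in(0,1)$, $M>0$ and $1\le k\le n$.*

*(i) $\mathcal R_{n,k}\le C\,\Gamma_{n,k}$ for a universal constant $C$. The bound is attained by $\hat\varphi_f$ with $t_j=\sqrt{n\delta}$ when $s_j^2\le M\delta^{\beta-1}$ and $t_j=\infty$ otherwise, where $\delta$ attains (5) within a factor two.*

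*(ii) If $\Sigma\succeq\kappa\Sigma_0$ for some $\kappa\in(0,1]$, then $\mathcal R_{n,k}\ge\kappa\,\Gamma_{n,k}/288$. If the noise is restricted to be Gaussian, this bound holds with $e^{-n\delta}$ in place of $(1+n\delta/k)^{1-k}$.*

We may take $\kappa=1$ when $\Sigma$ is diagonal in the singular basis, as it is in NPIV.

**Corollary 1.** *Let Assumption 1 hold and $\Sigma\succeq\kappa\Sigma_0$ with $\kappa>0$. Fix $\beta$ and $M$.*

*(i) For any sequence $k=k_n$, $\mathcal R_{n,k}=O(n^{-\beta})$ if and only if $V(x)=O(x)$ as $x\to\infty$. The criterion is the same for Gaussian noise.*

*(ii) Let $s_j^2\asymp j^a$ with $a>0$. Then $\mathcal R_{n,k}\asymp n^{-\beta ak/(ak+1-\beta)}$ for fixed $k$, and $\mathcal R_{n,k}\asymp(\log n/n)^\beta$ for $k\ge\log n$.*

The criterion holds for the geometric spectrum in the simulations of FS. It fails for polynomial spectra. There, every estimator based on two half-sample averages loses a power of $n$ when only their first two moments are restricted.

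### 3.3. An estimator without tuning parameters

The theorem of FS concerns a fixed $\varphi$ and does not require knowledge of $\beta$. For this question we take $k\ge2$ and

$$t_j^2=k\big\{(\lambda_1/\lambda_j)^{2/(k-1)}-1\big\}. \tag{6}$$

**Theorem 2.** *(i) Let Assumptions 1–3 hold, let $\max(2,\log n)\le k\le n$, and use the thresholds (6). Put $e_l=\max_{2^l\le n<2^{l+1}}n^\beta\,\mathrm{MISE}(\hat\varphi_f)$. Then*

$$\sum_{l\ge1}l^{-\beta}e_l<\infty .$$

*In particular $\mathrm{MISE}(\hat\varphi_f)=o((\log n/n)^\beta)$, and $e_l\to0$ outside a set $\mathcal B$ with $\sum_{l\in\mathcal B}l^{-\beta}<\infty$.*

*(ii) Let Assumption 1 hold with Gaussian noise, $\Sigma=\Sigma_0$, $s_j^2\asymp j^a$ and $\lambda_j\gtrsim j^{-a'}$, where $a,a'>0$. Let $\beta\in(0,1)$, and let $\mathcal B$ be any infinite set with $\sum_{l\in\mathcal B}l^{-\beta}<\infty$. For every sequence of estimators $\hat\varphi_n$ there is a $\varphi$ satisfying Assumptions 2 and 3 such that $n^\beta\|\hat\varphi_n-\varphi\|^2\to\infty$ in probability along $n=2^l$, $l\in\mathcal B$.*

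A set $\mathcal B$ of this kind has density zero. If Assumption 2 holds for every $\beta<1$, as printed in FS, part (i) gives the rate $o(n^{-\beta})$ for every $\beta<1$ with no exceptional sample sizes.

## 4. Estimated $K$ and $\Sigma$

### 4.1. Nonparametric IV regression

In the model $Y=\varphi(Z)+\text{error}$ with instrument $X$, let $T\varphi=\mathbb E(\varphi(Z)\mid X)$. Section 4.1 of FS writes this model in the form (1), with $K=T^*T$ and $\Sigma$ proportional to $K$. We use its white noise version. Identify both spaces with $\ell_2$ through known orthonormal bases, and let $P_m$ be the projection on the first $m$ coordinates. We observe

$$\hat y=T\varphi+\epsilon\xi,\qquad \hat T=T+\epsilon\,\Xi,\qquad\epsilon=n^{-1/2}, \tag{7}$$

where all entries of $\xi$ and $\Xi$ are independent standard normal variables. If $T$ were known, $\hat r=T^*\hat y$ would satisfy (1) with $K=\Sigma=T^*T$. Thus $\lambda_j=\tau_j^2$ and $s_j=1/\tau_j$, where $\tau_j$ are the singular values of $T$. The class $\Phi_\beta(M)$ now depends on the unknown operator.

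**Assumption 4.** *For some $a=2b>1$ and $B\ge2^{b+2}$, $T$ is injective and, for all $j,m\ge1$,*

$$\tau_j\le Bj^{-b},\qquad\tau_j-\tau_{j+1}\ge B^{-1}j^{-b-1},\qquad\|T(I-P_m)\|\vee\|(I-P_m)T\|\le Bm^{-b}.$$

The first two conditions give $\lambda_j\asymp j^{-a}$, so $a>1$ means that $\Sigma$ is trace class. The spacing condition is that of Hall and Horowitz (2007). The last condition says that the known bases approximate $T$ at the best possible order.

**Theorem 3.** *Consider model (7). Fix $a$, $B$, $\beta\in(0,1)$ and $M>0$, and let*

$$\nu=\min\Big\{\beta,\ \frac{2a\beta}{2(a+1)-(a+2)\beta},\ \frac a{a+1}\Big\}.$$

*There are constants $c,C>0$, and an exponent $q$ depending only on $a$, such that for all large $n$*

$$c\,n^{-\nu}\le\inf_{\hat\varphi}\ \sup_{(T,\varphi)}\mathbb E\|\hat\varphi-\varphi\|^2\le C(\log n)^q\,n^{-\nu}.$$

*The supremum is over all pairs satisfying Assumptions 2 and 4. The upper rate is attained by an estimator that uses only $n$, $a$ and a positive lower bound for $\beta$.*

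We have $\nu=\beta$ if and only if $2/(a+2)\le\beta\le a/(a+1)$. This range is nonempty exactly when $a\ge\sqrt2$. The second exponent arises because the noise mixes each relevant eigenfunction with a band of its neighbors. The third is the cost of estimating the first eigenfunction.

Put $\gamma=a\beta/(2-2\beta)$. The class $\Phi_\beta(M)$ lies in an ellipsoid $\sum_jj^{2\gamma}\theta_j^2\le C$, and $\gamma$ cannot be increased. The classical exponent for this ellipsoid is $2\gamma/(2\gamma+a+1)$, even when $T$ is known. The exponent $\nu$ is strictly larger whenever $\beta<(a+1)/(a+2)$.

### 4.2. The feasible estimator

We describe the estimator for given $\beta$. The data-driven choice of $\beta$ is made at the end of Appendix A.5. Let $L=\log n$ and

$$J=\big\lceil n^{1/(a+\gamma+\max(\gamma,1))}\big\rceil,\qquad\tau_*=J^{-b}/L,\qquad m_0=\lceil n^{1/(a+1)}\rceil,\qquad m=\lceil n\tau_*^2L^{-8}\rceil .$$

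Draw two independent $m\times m$ GOE matrices $W_1,W_2$. (A GOE matrix is symmetric with independent centered normal entries, of variance 1 off the diagonal and 2 on it.) Form

$$\hat H=\begin{pmatrix}\epsilon W_1&P_m\hat TP_m\\(P_m\hat TP_m)^*&\epsilon W_2\end{pmatrix},$$

with eigenvalues $\hat\mu_i$ and orthonormal eigenvectors $\hat u_i$. The eigenvalues are biased, and we correct them using

$$\omega(z)=z+\epsilon^2\sum_l(\hat\mu_l-z)^{-1}.$$

The function $\eta\mapsto\eta\,\mathrm{Im}\,\omega(\hat\mu_i+\mathrm i\eta)$ almost surely increases from $\epsilon^2$ to $\infty$. Let $\eta_i$ be the point where it equals $L^4\epsilon^2$. Let $\tilde\mu_i$ be $\mathrm{Re}\,\omega(\hat\mu_i+\mathrm i\eta_i)$, rounded to the nearest multiple of $\epsilon$. Related corrections are used in covariance estimation (Ledoit and Péché, 2011).

Let $\mathcal I=\{i:|\tilde\mu_i|\ge\tau_*/8\}$, and let $\Pi$ be the projection on the span of the $\hat u_i$, $i\in\mathcal I$. With $y_i=\langle(P_m\hat y,0),\hat u_i\rangle$, the analogue of (2) and (4) is

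$$\tilde x=\sum_{i\in\mathcal I}\frac{ny_i^2}{1+ny_i^2}\,\mathbf 1\{|y_i|>L^4\epsilon\}\,\frac{y_i}{\tilde\mu_i}\,\hat u_i .$$

Finally, let $\mathcal V$ be spanned by the right singular vectors of $\check T=P_{m_0}\hat TP_{m_0}$ with singular value at least $\tau_*$. The estimator $\hat\varphi_\beta$ is the minimizer of $\|\Pi(0,f)-\tilde x\|$ over $f\in\mathcal V$, of least norm if there are several. The large sieve $m$ resolves neighboring eigenvalues, and the small sieve $m_0$ smooths the result.

## 5. Conclusion

For given operators with $\Sigma\succeq\kappa\Sigma_0$, the cost of making the optimal weights feasible is determined by the function $V$ and by the number of parts in the sample. Estimating the operator creates two further limits, and Theorem 3 shows that under Assumption 4 there are no others, up to logarithms.

We have not determined the logarithmic factors in Theorem 3. Its proof uses the Gaussian structure of (7), and we do not claim the result for an i.i.d. NPIV sample. The minimax MISE for a given $\Sigma$ that dominates no multiple of its diagonal also remains open.

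## Appendix A: Proofs

In A.1–A.3 put $v_j=s_j^2/n$, $u_j=\theta_j/\sqrt{v_j}$, $v(S)=\sum_{j\in S}v_j$, $p=2(1-\beta)$ and $g(t)=(1+t^2/k)^{1-k}$. Then $X_{ij}$ has mean $u_j$ and variance $k$. The loss is $\sum_jv_j(\hat u_j-u_j)^2$, and Assumption 2 reads $\sum_jv_j|u_j|^p\le Mn^{-\beta}$.

### A.1. Proof of Theorem 1

Dropping $j$, a coordinate of $\hat\varphi_f$ corresponds to $\hat u=\bar X^3(1+\bar X^2)^{-1}\mathbf 1_{\mathcal A}$, where $\bar X=k^{-1}\sum_iX_i$.

**Lemma 1.** *For $0\le t<\infty$, $\ \mathbb E(\hat u-u)^2\le C\{\min(u^2,t^2)+g(t)\}$, with $C$ universal.*

*Proof.* Write $X_i=u+\xi_i$. Since $|\hat u-\bar X|\le1/2$ on $\mathcal A$,

$$\mathbb E(\hat u-u)^2\le\mathbb E\big[(2\bar\xi^2+\tfrac12)\mathbf 1_{\mathcal A}\big]+u^2\,\mathbb P(\mathcal A^c). \tag{A.1}$$

The first term is at most $5/2$. This settles $t<1$, where $g(t)\ge1/e$. Let $t\ge1$, $\Lambda=7t+k/t$ and $z=t^2/k$.

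*Case $|u|\le t$.* Put $d=t(7t-u)/k\ge6z$, $Z_i=(t/k)([X_i]_\Lambda-u)$ and $f_i=e^{Z_i-d}$. Then $Z_i\le1+d$ and $\mathbb EZ_i^2\le z$. The inequality $(y-c)_+\le y^2/(4c)$ gives

$$\mathbb EZ_i\le(t/k)\,\mathbb E(|\xi_i|-k/t)_+\le z/4.$$

Because $(e^y-1-y)/y^2$ is increasing,

$$\mathbb Ef_i\le e^{-d}\Big(1+\frac z4\Big)+\frac{ez}{(1+d)^2}\le\frac{1+3z}{(1+d/2)^2}\le\frac1{1+3z}=:\eta .$$

Also $0\le f_i\le e$, and $f_i$ is an $(et/k)$-Lipschitz function of $\xi_i$. With $\bar z=\min(z,1)$ it follows that $\mathbb V(f_i)\le\min(e\eta,e^2z)\le30\bar z\eta$.

Now $\mathbb E\xi_i^2f_i\le ek$ and $(\mathbb E\xi_if_i)^2\le k\mathbb V(f_i)$. Expanding $\bar\xi^2$ gives

$$\mathbb E\Big[\bar\xi^2\prod_if_i\Big]\le\{e+30(k-1)\bar z\}\eta^{k-1}\le30\{(1+\bar z)\eta\}^{k-1}\le30\,g(t).$$

Moreover $\mathbb E\prod_if_i\le g(t)$. The truncated average exceeds $7t$ only if $\prod_if_i>1$. The same argument applies to $-X_i$, so (A.1) is at most $Cg(t)+u^2$.

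*Case $|u|>t$.* It suffices to prove $u^2\mathbb P(\mathcal A^c)\le Ct^2$, and we may assume $u>60t$.

Suppose $u\le2\Lambda$. Then $[X_i]_\Lambda\ge[\xi_i+u/4]_\Lambda$. The latter variable has variance at most $k$ and mean at least

$$u/4-\mathbb E(\xi_i-\Lambda/2)_+\ge u/4-t/2\ge7t+u/8.$$

Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le64/u^2$.

Suppose $u>2\Lambda$, and put $Y_i=\Lambda-[X_i]_\Lambda$. Then $0\le Y_i\le\min\{2\Lambda,(|\xi_i|-u/2)_+\}$, so $\mathbb P(Y_i>0)\le4k/u^2$ and $\mathbb EY_i\le k/(2u)$. On $\mathcal A^c$ we have $\bar Y\ge k/t$. If $k\le t^2$, then $\Lambda\le8t$ and Markov's inequality gives $\mathbb P(\mathcal A^c)\le64t^2/u^2$. If $k>t^2$, then $\Lambda\le8k/t$ and

$$\mathbb P(\mathcal A^c)\le\frac{t^2}{k^2}\Big\{(\mathbb EY_1)^2+\frac{\mathbb EY_1^2}k\Big\}\le\frac{t^2/4+1024}{u^2}.\qquad\square$$

The next lemma uses noise that imitates the signal, a device also used by Neumann and Leucht (2025).

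**Lemma 2.** *Let $\Sigma\succeq\kappa\Sigma_0$, let $Q$ be a finite set of indices, and let $h>0$. Put $D=(1+h^2/k)^k$ and $N=\lceil13D\rceil$. The minimax MISE over the vectors*

$$u=\sqrt\kappa\,h\mathbf 1_S,\qquad S\subset Q,\qquad v(S)\le\max\{\max_{j\in Q}v_j,\ v(Q)/N\},$$

*is at least $\kappa h^2v(Q)/(4N)$. For Gaussian noise the same holds with $D=e^{h^2}$.*

*Proof.* Sort $Q$ by decreasing $v_j$ and cut it into rows of $N$ indices. Complete the last row with fictitious coordinates of weight zero. If the first row carries at least half of $v(Q)$, keep only that row. Otherwise keep all the other rows. Form $S$ by drawing one index uniformly and independently from each kept row. The bound on $v(S)$ holds because each weight outside the first row is at most the average weight of the preceding row.

Give the unselected coordinates of the kept rows independent noises $\sqrt\kappa\,\zeta_{ij}$. Here $\zeta_{ij}=h$ with probability $k/(k+h^2)$, and $\zeta_{ij}=-k/h$ otherwise, so that $\zeta_{ij}$ has mean 0 and variance $k$. Give all other coordinates zero noise. The likelihood ratio $\ell_j$ of "selected" against "unselected" has second moment $D$ under the unselected law.

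The posterior probability of $j\in S$ is $\pi_j=\ell_j/(\ell_j+Z)$, where $Z$ is the sum of the other ratios in the row. Given $j\in S$, $\ell_j$ has mean $D$, while $Z$ has mean $N-1$ and variance at most $(N-1)D$. Splitting at $Z=(N-1)/2$ gives

$$\mathbb E(\pi_j\mid j\in S)\le\frac{4D}{N-1}+\frac{2D}{N-1}\le\frac12 .$$

The Bayes risk for $u_j$ is $\kappa h^2N^{-1}\mathbb E(1-\pi_j\mid j\in S)\ge\kappa h^2/(2N)$. Summing with weights $v_j$ over the kept rows gives the bound.

The variance of this noise is at most $(k/n)\Sigma$. To reach equality, add to each $U_i$, with probability $\varepsilon$, an independent centered Gaussian element whose variance is the deficit divided by $\varepsilon$. The MISE is then at least $(1-\varepsilon)^k$ times its former value. Let $\varepsilon\to0$.

For the Gaussian statement, use noise of variance $\kappa(k/n)\Sigma_0$, for which $\ell_j$ has second moment $e^{h^2}$. Adding independent Gaussian noise cannot reduce the Bayes risk. $\square$

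*Proof of the theorem.* Given $\delta$, put $t^2=n\delta$, $x=M\delta^{\beta-1}/n$ and $E=M\delta^\beta$. Then $xt^2=E$ and $xt^p=Mn^{-\beta}$. The expression minimized in (5) is $E+g(t)v(Q_x)$, where $Q_x=\{j:v_j\le x\}$.

(i) Outside $Q_x$, Assumption 2 forces $|u_j|\le t$. By Lemma 1 the MISE is at most $C\sum_jv_j\min(u_j^2,t^2)+Cg(t)v(Q_x)$. The sum is at most $t^{2-p}Mn^{-\beta}=E$.

(ii) Take any $\delta$ with $E<\Gamma_{n,k}/2$, so that $g(t)v(Q_x)>E$.

If $t\ge1$, take $h=t$. Since $t^2/(1+t^2/k)\ge1/2$, we have $v(Q_x)>xD/2$. Choose a finite $Q\subset Q_x$ with $xD/2\le v(Q)\le xD/2+x$. In Lemma 2 we then have $v(S)\le x$, so the vectors lie in $\Phi_\beta(M)$. As $N\le14D$, the risk is at least $\kappa E/112$.

If $t<1$, then $v(Q_x)>E$. When some $v_j$ lies in $[E,x]$, take $Q=\{j\}$ and $h^2=E/v_j$. Otherwise take $h=1$ and $Q\subset Q_x$ with $E\le v(Q)\le2E$. In both cases $t\le h\le1$, $N\le36$ and $h^2v(S)\le E\le h^2v(Q)$. Thus $h^pv(S)\le Et^{p-2}=Mn^{-\beta}$, and the risk is at least $\kappa E/144$.

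Let $E\uparrow\Gamma_{n,k}/2$. The Gaussian case is identical, with $g(t)=e^{-t^2}$. $\square$

### A.2. Proof of Corollary 1

*Proof.* (i) For sufficiency take $\delta=1/n$. Conversely, suppose the Gaussian minimax MISE is $O(n^{-\beta})$. By Theorem 1(ii) there are $\delta_n\le C/n$ with $e^{-n\delta_n}V(M\delta_n^{\beta-1})=O(n^{1-\beta})$. Since $V$ is nondecreasing, $V(x)=O(x)$.

(ii) Here $V(x)\asymp x^{1+1/a}$ for large $x$. The first term in (5) increases with $\delta$ and the second decreases. For fixed $k$ they have the same order at $\delta=n^{-ak/(ak+1-\beta)}$.

For $k\ge\log n$ and $\delta=C_1\log n/n$, we have $(1+n\delta/k)^{k-1}\ge(1+C_1)^{(\log n)/2}$. The second term is then negligible if $C_1$ is large. For $\delta\le c_1\log n/n$ with $c_1<(1-\beta)/a$, we have $(1+n\delta/k)^{1-k}\ge n^{-c_1}$, and the second term exceeds $n^{-\beta}$ by a power of $n$. $\square$

### A.3. Proof of Theorem 2

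*Proof.* (i) The thresholds satisfy $g(t_j)=\lambda_j^2/\lambda_1^2$, so $\sum_jv_jg(t_j)\le\mathrm{tr}\,\Sigma/(n\lambda_1^2)$. By Assumption 3, the sum of $\theta_j^2$ over the indices with $(\lambda_j/\lambda_1)^{2\gamma_0}<1/n$ is $O(1/n)$. For the other indices $t_j^2\le C\log n$, because $k\ge\max(2,\log n)$. Lemma 1 gives

$$\mathrm{MISE}(\hat\varphi_f)\le\frac Cn+C\sum_j\min\Big(\theta_j^2,\frac{s_j^2\log n}n\Big).$$

With $y_l=l2^{-l}$ it follows that

$$\sum_ll^{-\beta}e_l\le C+C\sum_j\sum_ly_l^{-\beta}\min(\theta_j^2,s_j^2y_l).$$

Split the inner sum at $y_l=\theta_j^2/s_j^2$. Since $y_{l+1}/y_l\le3/4$ for $l\ge2$, both parts are bounded by geometric series with sum at most $C|\theta_j|^ps_j^{2\beta}$. Assumption 2 gives summability. Finally, choose $A_l\to\infty$ with $\sum_ll^{-\beta}A_le_l<\infty$, and set $\mathcal B=\{l:A_le_l>1\}$.

(ii) Choose $A_l\to\infty$ with $1\le A_l\le l$ and $\sum_{l\in\mathcal B}A_ll^{-\beta}<\infty$. For $l\in\mathcal B$ and $n=2^l$, put

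$$\vartheta_l^2=A_ln^{-\beta},\qquad J_l=(C_1A_ln^{1-\beta}/l)^{1/a},\qquad N_l=\lceil n^{(1-\beta)/(2a)}\rceil .$$

Since $\sum_{l'\le l}N_{l'}=o(J_l)$, after discarding finitely many $l$ there are disjoint sets $Q_l\subset[J_l,2J_l]$ of $N_l$ integers. For large $C_1$ we have $n\vartheta_l^2/s_j^2\le\frac12\log N_l$ on $Q_l$.

Draw $I_l\in Q_l$ uniformly and independently, and let $\varphi=\sum_l\vartheta_l\phi_{I_l}$. The $l$th term in Assumption 2 is $O(A_ll^{-\beta})$. Assumption 3 holds for small $\gamma_0$.

Condition on all indices other than $I_l$. The likelihood ratio $\ell_j$ of $I_l=j$ against no signal on $Q_l$ satisfies $\mathbb E_0\ell_j^2\le N_l^{1/2}$. By the Cauchy–Schwarz inequality, any guess $\hat I$ is correct with probability

$$\frac1{N_l}\sum_j\mathbb E_0\big[\ell_j\mathbf 1\{\hat I=j\}\big]\le\frac1{N_l}\Big(\sum_j\mathbb E_0\ell_j^2\Big)^{1/2}\le N_l^{-1/4}.$$

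An estimate with $\|\hat\varphi_n-\varphi\|^2<\vartheta_l^2/2$ identifies $I_l$. Hence $\sum_l\mathbb P_\varphi(\|\hat\varphi_{2^l}-\varphi\|^2<\vartheta_l^2/2)$ has finite prior mean. It is therefore finite for some $\varphi$. $\square$

### A.4. Proof of Theorem 3: lower bound

*Proof.* In terms of $\gamma$, the three exponents are

$$\frac{2\gamma}{a+2\gamma},\qquad\frac{2\gamma}{a+1+\gamma},\qquad\frac a{a+1}.$$

The Kullback–Leibler divergence between two parameter values is $\frac n2(\|T-T'\|_{HS}^2+\|T\varphi-T'\varphi'\|^2)$. Let $T_\circ$ be diagonal in the standard basis $(\mathbf e_j)$, with $\tau_j=j^{-b}$. Let $c_1>0$ be small.

For the first exponent, fix $T_\circ$ and compare $0$ with $c_1j^{-\gamma}\mathbf e_j$, where $j=\lceil n^{1/(a+2\gamma)}\rceil$. Both lie in $\Phi_\beta(M)$ and the divergence is at most $c_1^2/2$. The two-point bound gives $cn^{-\beta}$.

For the other two, take integers $j_0,d$ and an angle $h\in(0,1]$. For large $d$, the Varshamov–Gilbert bound provides $2^{d/8}$ unit vectors $f$ in the span of $\mathbf e_{j_0+1},\dots,\mathbf e_{j_0+d}$ with mutual distances at least $1/2$. Let $R_f$ be the rotation through $h$ in the plane of $\mathbf e_{j_0}$ and $f$. Set

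$$T_f=R_fT_\circ R_f^*,\qquad\varphi_f=\vartheta R_f\mathbf e_{j_0},\qquad\vartheta=c_1j_0^{-\gamma}.$$

Each pair satisfies Assumption 2, and the $\varphi_f$ are at least $\vartheta h/4$ apart. Subtracting $\tau_{j_0}I$ on the rotated block shows that

$$\|T_f-T_\circ\|_{HS}\le3h(\tau_{j_0}-\tau_{j_0+d}).$$

Moreover $T_f$ agrees with $T_\circ$ beyond coordinate $j_0+d$. Assumption 4 therefore holds whenever $h\tau_{j_0}\le2^b(j_0+d)^{-b}$. The pairwise divergences are at most

$$Cnh^2\{(\tau_{j_0}-\tau_{j_0+d})^2+\tau_{j_0}^2\vartheta^2\}. \tag{A.2}$$

If (A.2) is at most $\frac1{10}\log2^{d/8}$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives a minimax MISE of at least $c\vartheta^2h^2$.

Take $j_0=1$, $d=m_0$ and $h=c_1m_0^{-b}$. Assumption 4 holds and (A.2) is at most $Cc_1^2d$. The bound has order $n^{-a/(a+1)}$.

The second exponent matters only when $\gamma<1$. Then take $j_0=J$, $d=\lfloor c_1J^{1-\gamma}\rfloor$ and $h=1$. Assumption 4 holds. Since $n\le J^{a+1+\gamma}$, (A.2) is at most

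$$Cn(d^2J^{-a-2}+c_1^2J^{-a-2\gamma})\le C'c_1d.$$

The bound has order $J^{-2\gamma}\asymp n^{-2\gamma/(a+1+\gamma)}$. $\square$

### A.5. Proof of Theorem 3: upper bound

Throughout, $n$ is large. We write $\lesssim$ for inequality up to a constant depending on $a,B,\beta,M$. The symbol $\lessapprox$ also allows a power of $L$ whose exponent depends only on $a$.

On $\ell_2\oplus\ell_2$ define

$$H=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad x=(0,\varphi),\qquad P=P_m\oplus P_m,\qquad H_m=PHP .$$

The nonzero eigenvalues of $H$ are $\tau_{\pm j}=\pm\tau_j$. Its unit eigenvectors $u_{\pm j}$ can be chosen so that $x=\sum_{j\ne0}x_ju_j$ with $x_{\pm j}=\theta_j/\sqrt2$. On the range of $P$ we have $\hat H=H_m+\epsilon W$, where $W$ is a GOE matrix of size $2m\le n$. Matrices are extended by zero outside this range.

The key fact is that $\hat u_i$ acts on any fixed vector like an eigenvector of $H_m$ with eigenvalue $\tilde\mu_i$. This holds even when $\hat u_i$ is far from every true eigenvector. The proof uses the Schur complement method of Pastur (1972) and Erdős, Schlein, and Yau (2009). Eigenvector profiles like (A.4) are known for deformed Wigner matrices under regularity conditions on the spectrum, see Benigni (2020). The lemma needs no such condition.

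**Lemma 3.** *Fix at most $2n$ deterministic vectors in the range of $P$. With probability at least $1-n^{-2}$, for each such vector $f$ and every $i$,*

$$|\langle(H_m-\tilde\mu_i)f,\hat u_i\rangle|\le L^3\epsilon\|f\| .$$

*Proof.* By orthogonal invariance of $W$, we may take $H_m=\mathrm{diag}(\mu_l)$. Let $\eta=\mathrm{Im}\,z>0$ and $G=(\hat H-z)^{-1}$. Let $G^{(l)}$ be the resolvent after deleting row and column $l$, and let $g_l$ be column $l$ of $W$ without its diagonal entry. Schur's formula gives $1/G_{ll}=\mu_l-\omega(z)+\varsigma_l$, where

$$\varsigma_l=\epsilon W_{ll}+\epsilon^2(\mathrm{tr}\,G-\mathrm{tr}\,G^{(l)})-\epsilon^2(g_l^\top G^{(l)}g_l-\mathrm{tr}\,G^{(l)}).$$

We have $|\mathrm{tr}\,G-\mathrm{tr}\,G^{(l)}|=|(G^2)_{ll}/G_{ll}|\le1/\eta$, and therefore

$$\|G^{(l)}\|_{HS}^2=\frac{\mathrm{Im}\,\mathrm{tr}\,G^{(l)}}\eta\le\frac{\mathrm{Im}\,\omega}{\epsilon^2\eta}+\frac1{\eta^2}.$$

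For a standard Gaussian vector $g$, a fixed complex matrix $F$ and $y\ge1$, the Hanson–Wright inequality gives $\mathbb P(|g^\top Fg-\mathrm{tr}F|>y\|F\|_{HS})\le4e^{-cy}$ (Rudelson and Vershynin, 2013). Apply it conditionally on $G^{(l)}$, on a grid of mesh $n^{-5}$ in the region $|\mathrm{Re}\,z|\le B+3$, $1/n\le\eta\le1$. Except with probability smaller than any power of $1/n$, $\|W\|\le3\sqrt n$ and $\max_l|W_{ll}|\le L$. All quantities involved are then $O(n^3)$-Lipschitz in $z$. Hence, with probability at least $1-n^{-3}$, throughout the region and for all $l$,

$$|\varsigma_l|\le CL\Big(\epsilon+\frac{\epsilon^2}\eta+\epsilon\sqrt{\frac{\mathrm{Im}\,\omega}\eta}\Big).$$

Suppose $\eta\,\mathrm{Im}\,\omega\ge L^4\epsilon^2$. As $\eta\le\mathrm{Im}\,\omega$, each term in the parentheses is at most $L^{-2}\mathrm{Im}\,\omega$. Thus $|\varsigma_l|\le\frac12\mathrm{Im}\,\omega$, and

$$|G_{ll}|\le\frac2{|\mu_l-\omega|},\qquad\mathrm{Im}\,G_{ll}\le\frac{6\,\mathrm{Im}\,\omega}{|\mu_l-\omega|^2}. \tag{A.3}$$

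The supposition cannot hold at $\eta=1/n$. It would give $\mathrm{Im}\,\omega\ge L^4$, whereas (A.3) gives $\mathrm{Im}\,\omega\le1+2/\mathrm{Im}\,\omega$. So $1/n<\eta_i\le L^2\epsilon$, and (A.3) applies at $z_i=\hat\mu_i+\mathrm i\eta_i$. Since $\hat u_i(l)^2\le\eta_i\,\mathrm{Im}\,G_{ll}(z_i)$, we obtain, allowing for the rounding,

$$|\mu_l-\tilde\mu_i|\,|\hat u_i(l)|\le3L^2\epsilon\qquad\text{for all }i,l. \tag{A.4}$$

Now conjugate $\hat H$ by an independent diagonal matrix of random signs. This preserves its law, the $\tilde\mu_i$ and (A.4). It multiplies the terms of $\sum_lf_l(\mu_l-\tilde\mu_i)\hat u_i(l)$ by independent signs. On (A.4), Hoeffding's inequality bounds the probability that this sum exceeds $L^3\epsilon\|f\|$ in absolute value by $2e^{-L^2/18}$. A union bound completes the proof. $\square$

*Proof of the upper bound.* Put $\rho=n^{-\nu}$, $w=J^{(1-\gamma)_+}$ and $\delta=Bm^{-b}$, so that $\|H(I-P)\|\le\delta$. The ratio $J/m_0$ tends to zero polynomially. The definitions therefore give

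$$m_0\le m,\qquad\tau_*\le\tau_J/2,\qquad\delta+m_0^{-b}+L^3\epsilon\sqrt m=o(\tau_*),$$

$$\rho\asymp J^{-2\gamma}+m_0^{-a},\qquad J/n\lesssim\rho,\qquad(w/n)^\beta\asymp J^{-2\gamma},\qquad J^{a+2}\lesssim nw .$$

Because $a>1$, we also have

$$\delta^2\lessapprox(J^a/n)^a=(J/n)(J^{a+1}/n)^{a-1}\le J/n. \tag{A.5}$$

Assumption 2 gives $\sum_j(j^\gamma|\theta_j|)^{2(1-\beta)}\lesssim1$, hence $\sum_jj^{2\gamma}\theta_j^2\lesssim1$. Consequently, for $r\ge0$,

$$\sum_{j>J}\theta_j^2\lesssim J^{-2\gamma},\qquad\sum_{j\le J}j^r\theta_j^2\lesssim1+J^{r-2\gamma}. \tag{A.6}$$

Let $S=\{j:1\le|j|\le J,\ \theta_{|j|}^2>w\epsilon^2/\tau_j^2\}$ and $x^S=\sum_{j\in S}x_ju_j$. Since $\sum_{j\ge1}\min(\theta_j^2,w\epsilon^2/\tau_j^2)\le M(w/n)^\beta$,

$$\|x-x^S\|^2+\sum_{j\in S}w\epsilon^2/\tau_j^2\lesssim\rho. \tag{A.7}$$

For $t\in\epsilon\mathbb Z\cap[-B-1,B+1]$ different from all $\tau_j$, put $f_t=\sum_{j\in S}x_ju_j/(\tau_j-t)$. Apply Lemma 3 to the eigenvectors of $H_m$, to $Px$ and to all $Pf_t$. Standard Gaussian bounds also give

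$$\|W\|\le3\sqrt{2m},\qquad\|\check T-T\|\lesssim m_0^{-b},\qquad\max_i|\langle(P_m\xi,0),\hat u_i\rangle|\le L.$$

We work on the event where all these bounds hold. It has probability at least $1-2n^{-2}$. On it $\|\hat H-H\|=o(\tau_*)$, and

$$|\tilde\mu_i-\hat\mu_i|\le\|(H_m-\tilde\mu_i)\hat u_i\|+\epsilon\|W\|=o(\tau_*).$$

It follows that $|\tilde\mu_i|\le B+1$ and $\|(I-\Pi)\hat H\|\le\tau_*/4$. By Weyl's inequality, $|\mathcal I|\lessapprox J$.

*Step 1: reduction to $\tilde x$.* Let $x^J=\sum_{|j|\le J}x_ju_j$. By (A.6),

$$\|x-x^J\|^2+m_0^{-a}\|H^{-1}x^J\|^2\lesssim\rho.$$

Since $\|(I-P)x^J\|\le\delta\|H^{-1}x^J\|$, we get $\|(I-P)x\|^2\lesssim\rho$.

Build $\check H$ from $\check T$ as $H$ is built from $T$. Let $\check\Pi$ be its spectral projection on the eigenvalues of modulus at least $\tau_*$. For $f$ in the span of the $u_j$ with $|j|\le J$, writing $f=HH^{-1}f$ gives

$$\|(I-\check\Pi)f\|\le Cm_0^{-b}\|H^{-1}f\|+\tau_*\|(I-\check\Pi)H^{-1}f\| .$$

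Iterating, and using $\tau_*\le\tau_J/2$, bounds the left side by $2Cm_0^{-b}\|H^{-1}f\|$. Hence $\|(I-\check\Pi)x\|^2\lesssim\rho$.

Any $f$ in the range of $\check\Pi$ equals $\check Hf'$ with $\|f'\|\le\|f\|/\tau_*$. Therefore

$$\|(I-\Pi)f\|\le(\tau_*/4+\|\check H-\hat H\|)\|f\|/\tau_*\le\|f\|/2,$$

so $\|f\|\le2\|\Pi f\|$. Both $\check\Pi x$ and $(0,\hat\varphi_\beta)$ lie in $\{0\}\oplus\mathcal V$, which is contained in that range. The minimizing property of $\hat\varphi_\beta$ yields

$$\|\hat\varphi_\beta-\varphi\|\le5\|(I-\check\Pi)x\|+4\|\tilde x-\Pi x\| . \tag{A.8}$$

*Step 2: thresholding.* Let $c_i=\langle x,\hat u_i\rangle$ and $d_i=\langle H(I-P)x,\hat u_i\rangle$. Then

$$y_i-\tilde\mu_ic_i-d_i=\langle(H_m-\tilde\mu_i)Px,\hat u_i\rangle+\epsilon\langle(P_m\xi,0),\hat u_i\rangle ,$$

and the right side is at most $L^4\epsilon/2$ in absolute value. For $i\in\mathcal I$, the number $\tilde\mu_i\langle\tilde x,\hat u_i\rangle$ is within $L^4\epsilon$ of $y_i$, and it vanishes when $|y_i|\le L^4\epsilon$. Distinguishing whether $|\tilde\mu_ic_i|+|d_i|\le L^4\epsilon/2$ gives

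$$|\langle\tilde x,\hat u_i\rangle-c_i|\lesssim\min(|c_i|,L^4\epsilon/|\tilde\mu_i|)+|d_i|/\tau_* .$$

Since $\sum_id_i^2\le\delta^2\|(I-P)x\|^2$, we obtain

$$\|\tilde x-\Pi x\|^2\lessapprox\rho+\sum_{i\in\mathcal I}\min(c_i^2,\epsilon^2/\tilde\mu_i^2). \tag{A.9}$$

*Step 3: counting eigenvalues.* For $1\le j\le J$ define

$$w_j=\min(j,w),\qquad\Delta_j=\frac{\tau_jw_j}{4j},\qquad\chi_j=\frac{\epsilon^2J}{\tau_j\Delta_j}\asymp\frac Jn\,j^a\Big(1+\frac jw\Big).$$

From $1\le w\le J$, $J^{a+2}\lesssim nw$ and (A.6),

$$\chi_j\lesssim1,\qquad\epsilon^2w_j/\Delta_j^2\le4\chi_j,\qquad\sum_{j\le J}\chi_j\theta_j^2\lesssim\rho. \tag{A.10}$$

The eigenvalues $\mu_l$ of $H_m$ are $\pm\tau_l'$, where $\tau_l'$ are the singular values of $P_mTP_m$. Two applications of Weyl's inequality give $\tau_l^2-2\delta^2\le\tau_l'^2\le\tau_l^2$. If $\tau_l'\ge\tau_j/4$, then $l\lesssim j$, so the corresponding $\tau_l$ are separated by at least $c\tau_j/j$. For these $l$, (A.5) and (A.10) give

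$$0\le\tau_l-\tau_l'\le8\delta^2/\tau_j\lessapprox\chi_j\Delta_j\lesssim\Delta_j .$$

Thus an interval of length $\Delta_j$ contains $\lessapprox w_j$ of the $\mu_l$ with $|\mu_l|\ge\tau_j/4$.

We transfer this bound to the $\tilde\mu_i$. Let $|\tilde\mu_i|\ge\tau_j/2$. In the eigenbasis of $H_m$, Lemma 3 gives $\hat u_i(l)^2\le L^6\epsilon^2/(\mu_l-\tilde\mu_i)^2$. The coordinates with $|\mu_l|<\tau_j/4$ carry squared norm $O(L^6\epsilon^2m/\tau_j^2)=o(1)$. For an integer $R\ge1$, the other coordinates with $|\mu_l-\tilde\mu_i|\ge R\Delta_j$ carry squared norm

$$\lessapprox\epsilon^2w_j\sum_{r\ge R}(r\Delta_j)^{-2}\lesssim1/R .$$

So for some $R\lessapprox1$, at least half of the squared norm of $\hat u_i$ lies on coordinates with $|\mu_l|\ge\tau_j/4$ and $|\mu_l-\tilde\mu_i|<R\Delta_j$. As $\tilde\mu_i$ ranges over an interval of length $\Delta_j$, there are $\lessapprox w_j$ such coordinates in total. Since the $\hat u_i$ are orthonormal, that interval contains $\lessapprox w_j$ of the $\tilde\mu_i$ with $|\tilde\mu_i|\ge\tau_j/2$.

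Extend $w_j,\Delta_j,\chi_j$ evenly to negative $j$, and let $\mathcal I_j=\{i:|\tilde\mu_i-\tau_j|<\Delta_j\}$. Summing over intervals of length $\Delta_j$ gives

$$\sum_{i\in\mathcal I_j}\frac{\epsilon^2}{\tilde\mu_i^2}\lessapprox\frac{w\epsilon^2}{\tau_j^2},\qquad\sum_{i\in\mathcal I\setminus\mathcal I_j}\frac{\epsilon^2}{(\tilde\mu_i-\tau_j)^2}\lessapprox\frac{\epsilon^2w_j}{\Delta_j^2}+\frac{\epsilon^2J}{\tau_j^2}\lesssim\chi_j . \tag{A.11}$$

The term containing $J$ accounts for the indices in $\mathcal I$ with $|\tilde\mu_i|<|\tau_j|/2$.

*Step 4: sparsity in the estimated basis.* Let $\mathcal I'=\mathcal I\setminus\bigcup_{j\in S}\mathcal I_j$. By (A.7) and (A.11), the sum in (A.9) is

$$\lessapprox\rho+\sum_{i\in\mathcal I'}\langle x^S,\hat u_i\rangle^2.$$

For $i\in\mathcal I'$ and $t=\tilde\mu_i$, we have $x^S=(H-t)f_t$. Hence

$$\langle x^S,\hat u_i\rangle=\langle(H_m-t)Pf_t,\hat u_i\rangle+\sum_{j\in S}\frac{F_{ij}\,x_j}{\tau_j-\tilde\mu_i},\qquad F_{ij}=\frac{\langle H(I-P)Hu_j,\hat u_i\rangle}{\tau_j}.$$

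By Lemma 3, (A.11) and (A.10), the squares of the first terms sum to at most

$$L^6\sum_{j\in S}x_j^2\sum_{i\in\mathcal I'}\frac{\epsilon^2}{(\tau_j-\tilde\mu_i)^2}\lessapprox\sum_{j\le J}\chi_j\theta_j^2\lesssim\rho.$$

For the second terms we use a theorem of Bhatia, Davis, and McIntosh (1983). It states that if the spectra of two symmetric matrices $D_1,D_2$ are at distance at least $\Delta$, and $XD_2-D_1X=F$, then $\|X\|\le C\|F\|/\Delta$ with $C$ universal.

Split $S$ into $O(L)$ dyadic blocks $r\le|j|<2r$. On one block, $\|F\|\lesssim\delta^2/\tau_r$, and $|\tau_j-\tilde\mu_i|\gtrsim\Delta_r$ for all $i\in\mathcal I'$. The matrix with entries $F_{ij}/(\tau_j-\tilde\mu_i)$ thus has norm $\lesssim\delta^2/(\tau_r\Delta_r)\lessapprox\chi_r$. By the Cauchy–Schwarz inequality over blocks and (A.10), the squares of the second terms sum to $\lessapprox\sum_{j\le J}\chi_j^2\theta_j^2\lesssim\rho$.

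Together with (A.8) and (A.9), this proves

$$\mathbb P\big(\|\hat\varphi_\beta-\varphi\|^2\le CL^{q_0}n^{-\nu}\big)\ge1-2n^{-2}, \tag{A.12}$$

where $q_0$ depends only on $a$. The constants, and the required size of $n$, are uniform for $\beta$ in compact subsets of $(0,1)$.

*Step 5: choice of $\beta$.* We use the method of Lepski (1990). Let $0<\beta_0\le\beta$, and consider the grid points $\beta_l=\beta_0+l/L<1$. Around $\hat\varphi_{\beta_l}$ take the closed ball of squared radius $L^{q_0+1}n^{-\nu(\beta_l)}$. Find the largest $l$ for which the balls numbered $0,\dots,l$ intersect. Output the point of least norm in their intersection, or 0 if that norm exceeds $L$.

Since $|\theta_j|/s_j=\tau_j|\theta_j|\lesssim1$, Assumption 2 holds for all $\beta_l\le\beta$ with a common constant. By (A.12), with probability $1-O(Ln^{-2})$ all the corresponding balls contain $\varphi$. The output then lies in the last of these balls. As $\nu$ is Lipschitz in $\beta$, its squared error is $O(L^{q_0+1}n^{-\nu})$. The complementary event contributes $O(L^3n^{-2})$ to the MISE. $\square$
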